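# A Finite Population Selects the Payoff Dominant Strategy in Spatial Coordination Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which equilibrium of a coordination game is selected by the finite population spatial replicator of Griffin, Mummah and deForest, a model without crowding. With two strategies, the infinite population equation is known to select the risk dominant one. We prove that in the finite population equation, for any number of strategies and in any dimension, a strategy is spatially dominant if and only if it is strictly payoff dominant. When this strategy successfully invades a uniform pure resident from a bounded region, we locate its front up to a bounded error. Although the resident is stable, the front has a speed and logarithmic delay of Fisher–KPP form, determined by two diagonal payoffs. We also find all speeds of the corresponding traveling waves. Under an additional explicit inequality on the payoffs, the front converges to a wave of minimal speed.

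## 1 Introduction

Traveling waves are a standard way to choose among the strict equilibria of a game [1–4]. Let $\mathbf A\in\mathbb R^{n\times n}$ be a payoff matrix and $\mathbf u(x,t)$ the vector of strategy proportions at $x\in\mathbb R^N$. The infinite population spatial replicator is:
$$\partial_tu_i=u_i(\mathbf e_i-\mathbf u)^T\mathbf A\mathbf u+D\Delta u_i.\tag{1}$$
We call $\mathbf A$ a *coordination game* if $A_{ij}<A_{jj}$ for all $i\ne j$. For $n=2$, put $\Sigma=A_{11}-A_{21}+A_{22}-A_{12}$ and $p^*=(A_{22}-A_{12})/\Sigma$. Then (1) is the cubic bistable equation, in which Strategy 1 advances with velocity:
$$\sqrt{D\Sigma/2}\,(1-2p^*).\tag{2}$$
Thus the risk dominant strategy wins [5], even when the other equilibrium pays more.

In [6], Griffin, Mummah and deForest extend a model of Durrett and Levin [7] to arbitrary games. Writing $M$ for the total density, they obtain the finite population spatial replicator:
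$$\begin{aligned}\partial_tu_i&=u_i(\mathbf e_i-\mathbf u)^T\mathbf A\mathbf u+D\Big(\frac2M\nabla M\cdot\nabla u_i+\Delta u_i\Big),\\ \partial_tM&=M\,\mathbf u^T\mathbf A\mathbf u+D\Delta M.\end{aligned}\tag{3}$$
They compare (1) and (3) for rock-paper-scissors. The two systems also differ in a more basic way. Adding a constant to a column of $\mathbf A$ leaves (1) and risk dominance unchanged, but it changes (3). It is therefore natural to ask which equilibrium (3) selects.

Adapting Hofbauer's definition [4], call Strategy $i$ *spatially dominant* if there are $L,\epsilon>0$ with the following property. Whenever $M(\cdot,0)\equiv1$ and $u_i(x,0)\ge1-\epsilon$ for $|x|\le L$, we have $u_i\to1$ locally uniformly as $t\to\infty$.

Our results on fronts assume that the game has *common interests*:
$$A_{ij}<A_{11}\quad\text{for all }(i,j)\ne(1,1).\tag{4}$$
A coordination game satisfies (4) exactly when Strategy 1 is *strictly payoff dominant*, that is, $A_{11}>A_{jj}$ for all $j\ne1$. Put $\sigma=A_{11}-A_{22}$. We prove the following for (3).

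(i) In a coordination game, a strategy is spatially dominant if and only if it is strictly payoff dominant.

(ii) Assume (4). If Strategy 1 successfully invades a uniform population of Strategy 2 from a bounded region, its front stays within a bounded distance of the sphere of radius:
$$X(t)=2\sqrt{D\sigma}\;t-\frac{N+2}{2}\sqrt{\frac D\sigma}\,\log t.\tag{5}$$

(iii) Assume (4). A traveling wave connecting Strategy 1 to a uniform population of Strategy 2 exists exactly for velocities $c\ge2\sqrt{D\sigma}$.

(iv) The front in (ii) converges to a wave of minimal speed, with a shift depending continuously on direction, provided that:
$$\sqrt{\frac{\sigma}{A_{11}-A_{21}}}<2+\sqrt{\frac{\sigma}{A_{11}-A_{12}}}.\tag{6}$$

Equation (5) is the law of a Fisher–KPP front, which is pulled by the growth of rare invaders ahead of it. In a coordination game rare invaders lose, and the front is driven by population growth behind it. The system need not preserve order, even for $n=2$. Appendix A compares these results with earlier work and gives the sources of the methods.

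## 2 Model

In terms of the densities $U_i=Mu_i$, system (3) reads [6]:
$$\partial_tU_i=D\Delta U_i+U_i\,\mathbf e_i^T\mathbf A\mathbf u.\tag{7}$$
The reaction term is homogeneous of degree one and globally Lipschitz on the nonnegative orthant. Initial data are always bounded, nonnegative and not almost everywhere zero. The solution is then unique and bounded on bounded time intervals. After the initial time it is classical and $M>0$.

Multiplying all densities by a constant does not change $\mathbf u$, so our results hold however large the population is. Adding one constant to all payoffs does not change $\mathbf u$ either. By rescaling space and time, we may therefore take $D=1$ and move any two distinct payoff levels to $0$ and $1$, in their given order. We write:
$$U=U_1,\quad V=U_2,\quad W=M-U,\quad Z=M-V,\quad \mathcal H=\partial_t-\Delta,\quad\mathcal L=\mathcal H-1.$$
Let $R(f,g)=fg/(f+g)$ for $f,g>0$, and $R=0$ otherwise. This function is nondecreasing and 1-Lipschitz in each variable. Positive constants $C,c_0,\kappa$ may change from line to line.

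## 3 Derivation of a Subsolution

Let $\nu=(N+2)/2$, and for $t\ge4$ define:
$$\Gamma=t^{-N/2}e^{t-|x|^2/4t},\qquad E=\Gamma/t,\qquad\ell=\log E.$$
Then $\mathcal L\Gamma=0$. For large $t$:
$$\ell=\frac{r(t)^2-|x|^2}{4t},\qquad r(t)=2\sqrt{t^2-\nu t\log t}=2t-\nu\log t+o(1).\tag{8}$$
We use $\ell$ as the coordinate across the front. Put $s=|\nabla\ell|^2=1-(\ell+\nu\log t)/t$, so that $s\le1$ where $\ell\ge0$. Since $\mathcal H\ell=1+s-1/t$, the chain rule gives:
$$\mathcal L[E\chi(\ell)]=E\left[\frac{(\ell+\nu\log t-1)\chi'-\chi}{t}-s\chi''\right],\tag{9}$$
$$\mathcal HE^\gamma=\big[\gamma(1-1/t)+\gamma(1-\gamma)s\big]E^\gamma.\tag{10}$$

On $\{\ell\ge0\}$ define:
$$S=\exp(5t^{-1/5})\,E\,\frac{\ell^2}{1+\ell}.$$
With $y=1+\ell$, the last factor is $\chi=y-2+1/y$. It satisfies $\chi\ge\ell-1$, $0\le\chi'\le1$ and $\chi''=2y^{-3}$. By (9):
$$\frac{\mathcal LS}{\exp(5t^{-1/5})E}\le-t^{-6/5}y-2sy^{-3}+\frac{2+\nu\log t}{t}.$$
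Let $t$ be large. If $\ell\le t/4$, then $2s\ge1$. Also $t^{-6/5}y+y^{-3}\ge t^{-9/10}$, which is more than twice the last term. If $\ell>t/4$, then $t^{-6/5}y\ge t^{-1/5}/4$, which exceeds the last term plus $y^{-3}$. Hence there is $T_*$ such that:
$$\mathcal LS\le-\frac{E}{2(1+\ell)^3}\le-\frac18,\qquad S\le e^5\Gamma\qquad(\ell\ge0,\ t\ge T_*).\tag{11}$$
The last bound uses $\ell\le t$. Note that $S=0$ where $\ell=0$.

## 4 Spatial Dominance with Finite Population

Suppose Strategy 1 is a strict equilibrium that earns more than any population not using it:
$$A_{j1}<A_{11}\ \ (j\ne1),\qquad\mathbf w^T\mathbf A\mathbf w<A_{11}\ \text{ for every mixed strategy with }w_1=0.\tag{12}$$
Normalize so that $A_{11}=1$ and the largest left-hand side in (12) is $0$. Put $K=1-\min A_{ij}$. Writing $\mathbf u=u_1\mathbf e_1+(1-u_1)\mathbf w$, we obtain:
$$\mathcal HW=W\big[u_1\mathbf w^T\mathbf A\mathbf e_1+(1-u_1)\mathbf w^T\mathbf A\mathbf w\big]\le0,\qquad\mathcal LU\ge-KW.$$
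Consequently $\mathcal L(U-KW)\ge0$.

Take data as in the definition of spatial dominance, with $\epsilon=1/(2+2K)$. Then $W\le1$ for all time. Initially $U-KW$ is at least $1/2$ on $|x|\le L$ and at least $-K$ elsewhere.

Choose $T$ with $e^T/4\ge8K\max S(\cdot,T_*)$. If $L$ is large, comparison with the heat equation gives $U(x,T)\ge e^T/4$ for $|x|\le2T_*$. By (11), $\mathcal L(8KS)\le-K\le\mathcal LU$. The maximum principle now yields:
$$U(x,t+T-T_*)\ge8KS(x,t)\qquad(\ell\ge0,\ t\ge T_*).$$
The right side tends to infinity locally uniformly, while $W\le1$. Thus Strategy 1 is spatially dominant. No other strategy can be, since two strategies can be placed on disjoint large balls and (7) is translation invariant.

Now consider a coordination game. Strict payoff dominance implies (4), and hence (12). Conversely, suppose $A_{22}\ge A_{11}$. Start with Strategy 1 on any ball and Strategy 2 outside it.

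If $A_{22}>A_{11}$, the result just proved applies to Strategy 2 in this $2\times2$ subgame, so $u_2\to1$. If $A_{22}=A_{11}$, normalize both to zero. Then $\mathcal HU=A_{12}R(U,V)$ and $\mathcal HV=A_{21}R(U,V)$, so:
$$\mathcal H\big[M(u_1-p^*)\big]=0.\tag{13}$$
The bracket converges to $-p^*$, and eventually $u_1<p^*$. In neither case is Strategy 1 spatially dominant. We have proved the following.

**Theorem 1.** *For system (3) in any dimension, a strategy satisfying (12) is the unique spatially dominant strategy. In a coordination game, a strategy is spatially dominant if and only if it is strictly payoff dominant.*

## 5 Position of the Front

Assume (4). Suppose that initially, outside some ball $B$, we have $U_2=1$ and all other densities vanish. The data inside $B$ may involve all $n$ strategies. We call the solution a *successful invasion* if $u_1\to1$ locally uniformly. Theorem 1 supplies such solutions, and we now fix one.

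Normalize $A_{11}=1$ and $A_{22}=0$, and put:
$$\rho=\max_{(i,j)\ne(1,1)}A_{ij}\in[0,1),\qquad\delta=1-\rho,\qquad K=1-\min A_{ij}\ge1.$$
Every strategy has fitness at most $1-\delta u_2$, and every strategy but the first has fitness at most $\rho$. The fitness of Strategy 2 lies between $-K(1-u_2)$ and $1-u_2$. Therefore:
$$\mathcal LZ\le-\delta R(Z,V),\qquad\mathcal HV\ge-KR(Z,V),\tag{14}$$
$$\mathcal HW\le\min(\rho W,2Z),\tag{15}$$
$$\mathcal LU=-F,\qquad0\le F\le KUW/M\le K\min(Z,W).\tag{16}$$
We relabel the initial time as a large number $t_0$. This changes (5) only by a constant plus $o(1)$.

### 5.1 Upper Bounds

Choose $\chi\in C^2(\mathbb R)$ with $0\le\chi''\le\delta/4$, equal to $1$ on $(-\infty,0]$ and affine with positive slope on $[1,\infty)$. Set:
$$\eta=\frac1{2e^2K\chi(2)},\qquad\overline Z=\eta E\chi(\ell),\qquad\underline V=1-e^{-2}E.$$
Take $t_0\ge4/\delta$ so large that $\chi'(1)\nu\log t_0\ge\chi(1)$, and that $\eta E\ge\max(1,Z)$ on $B$ at time $t_0$. Then $Z\le\overline Z$ and $V\ge\underline V$ initially.

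Where $\ell\le1$, we have $\overline Z\le1/2\le\underline V$, so $R(\overline Z,\underline V)\ge\overline Z/2$. There (9) gives:
$$\mathcal L\overline Z\ge-(1/t+\delta/4)\overline Z\ge-\delta R(\overline Z,\underline V).$$
Where $\ell\ge1$, it gives $\mathcal L\overline Z=\eta E\,[\chi'(1)\nu\log t-\chi(1)]/t\ge0$.

Next, $\mathcal H\underline V\le-E/(2e^2)$. This is at most $-K\overline Z$ where $\ell\le2$, while $R(\overline Z,\underline V)=0$ where $\ell\ge2$. Thus $(\overline Z,\underline V)$ satisfies (14) with both inequalities reversed.

Since $R$ is monotone and Lipschitz, $Z-\overline Z$ and $\underline V-V$ satisfy a cooperative system of linear inequalities with bounded coefficients. The maximum principle gives:
$$Z\le\eta E\chi(\ell),\qquad V\ge1-e^{-2}E.\tag{17}$$

Now let $1-\delta/2\le\gamma<1$ and $\overline W=1+CE^\gamma$, where $C\ge\max(4/\delta,\sup W(\cdot,t_0))$. By (10), $\mathcal H\overline W\ge(\rho+\delta/4)CE^\gamma$. This is at least $\rho\overline W$ where $\ell\ge0$. By (17), it is at least $2Z$ where $\ell\le0$. Comparison in (15), followed by (16) and (17), yields:
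$$W\le1+CE^\gamma,\qquad F\le CE^\gamma.\tag{18}$$

### 5.2 Growth Behind the Front

Fix $b\in(0,1)$. We show that:
$$U\ge c_0\Gamma\qquad\text{for }|x|\le2bt\text{ and }t\text{ large}.\tag{19}$$
Choose $\gamma>b^2$ in (18), and define:
$$\Phi_t(\xi)=e^{-(1+|\xi|^2)t}\int e^{\xi\cdot y}U(y,t)\,dy.$$
By (16), (18) and a Gaussian integral:
$$0\le-\partial_t\Phi_t(\xi)\le Ct^{N/2}\exp\big[-(1-\gamma)(1-|\xi|^2/\gamma)t\big].\tag{20}$$
Thus $\Phi_t$ decreases to a limit $\Phi\ge0$, with $\Phi_t-\Phi\le Ce^{-\kappa t}$ on $|\xi|\le b$. Since $b$ is arbitrary, $\Phi$ is continuous on the open unit ball.

The zero set of $\Phi$ in that ball is also open. Indeed, the Cauchy–Schwarz inequality gives:
$$\Phi_t(\xi+\zeta)^2\le e^{2|\zeta|^2t}\,\Phi_t(\xi)\,\Phi_t(\xi+2\zeta).$$
If $\Phi(\xi)=0$, then $\Phi_t(\xi)\le Ce^{-\kappa t}$, and the right side tends to zero whenever $2|\zeta|^2<\kappa$.

On the other hand, $F/U\to0$ locally uniformly because the invasion succeeds. Comparison with the principal Dirichlet eigenfunction of a large ball gives $\Phi_t(0)\ge c_\epsilon e^{-\epsilon t}$ for every $\epsilon>0$. Hence $\Phi(0)\ne0$. By connectedness, $\Phi>0$ on the open unit ball.

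To obtain a pointwise bound, apply Duhamel's formula from time $T$, at $x=2t\xi$ with $|\xi|\le b$. By (18), the source at time $\tau$ contributes at most:
$$Ce^{t-(1-\gamma)\tau}(\tau/t')^{N/2}e^{-|x|^2/4t'},\qquad t'=t+(1/\gamma-1)\tau.$$
After division by $\Gamma(x,t)$, this is bounded by the right side of (20) at time $\tau$. Therefore:
$$\frac{U(x,t)}{\Gamma(x,t)}=(4\pi)^{-N/2}\int\frac{\Gamma(x-y,t-T)}{\Gamma(x,t)}U(y,T)\,dy+O(e^{-\kappa T}).$$
For fixed $T$ and $t\ge2T$, the ratio in the integral is at most $Ce^{2|y|}$, while $U(\cdot,T)$ has Gaussian decay. The integral therefore tends to $\Phi_T(\xi)\ge\Phi(\xi)$, uniformly on $|\xi|\le b$. Taking $T$ large proves (19).

### 5.3 The Lower Bound at the Front

From now on $\gamma=1-\delta/2$. Fix $b\in(0,1)$ with $1+b^2>2\gamma$. For a large delay $\tau$, consider:
$$\Omega=\{(x,t):\ t\ge\tau+T_*,\ \ |x|\ge2bt,\ \ \ell(x,t-\tau)\ge0\}.$$
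In $\Omega$ we have $2bt\le|x|\le2(t-\tau)$. In particular, the slice $t=\tau+T_*$ is empty once $b\tau>T_*$.

Since $\partial_t\ell\le2$ on $|x|\le2t$:
$$\ell(x,t)\le\ell(x,t-\tau)+2\tau\qquad\text{for }|x|\le2(t-\tau).\tag{21}$$
By (11), (18) and (21), there is a constant $C_1$, independent of $\tau$, such that $\underline U=C_1e^{2\gamma\tau}S(x,t-\tau)$ satisfies $\mathcal L\underline U\le-F$ in $\Omega$.

On the outer boundary of $\Omega$, $\underline U=0$. On the inner boundary $|x|=2bt$:
$$\underline U\le C_1e^{5+2\gamma\tau}\Gamma(x,t-\tau)\le C_1e^5b^{-N/2}e^{(2\gamma-1-b^2)\tau}\,\Gamma(x,t).$$
Fix $\tau$ so large that (19) makes this at most $U$. The maximum principle gives $U\ge\underline U$ in $\Omega$.

For large $t$ we have $r(t)\le2(t-\tau)$, so (21) applies wherever $\ell\ge0$. A point with $\ell\ge2\tau+1$ then either satisfies $|x|\le2bt$, or lies in $\Omega$ and has $\ell(x,t-\tau)\ge\ell-2\tau\ge1$. In the first case we use (19) and $\Gamma\ge\ell E$. In both cases:
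$$U\ge c_0\,\ell E\qquad(\ell\ge2\tau+1,\ t\text{ large}).\tag{22}$$

By (18) and (22), $1-u_1\le Ce^{-\delta\ell/2}$ where $\ell\ge0$. By (17), $1-u_2\le e^\ell$ where $\ell\le0$. Finally, (8) gives $|\ell|\ge\big|r(t)-|x|\big|/4$ for large $t$. Restoring units, we obtain the following.

**Theorem 2.** *Assume (4), and consider a successful invasion of a uniform population of Strategy 2 from a bounded region. There are $C,\kappa>0$ such that, with $X$ as in (5) and $t$ large:*
$$1-u_1\le Ce^{-\kappa(X(t)-|x|)}\ \text{ for }|x|\le X(t),\qquad1-u_2\le Ce^{-\kappa(|x|-X(t))}\ \text{ for }|x|\ge X(t).$$

## 6 Traveling Wave Solutions

We keep assumption (4) and the normalization of Section 5. Define $k,m>0$ by $k^2=1-A_{12}$ and $m^2=1-A_{21}$.

### 6.1 Admissible Speeds

A *wave of velocity $c$* is a solution containing only Strategies 1 and 2, in which $U$ and $V$ are positive functions of $z=x_1-ct$. We require $(U,V)\to(0,1)$ as $z\to\infty$ and $u_1\to1$ as $z\to-\infty$. Before normalization, both densities carry the factor $e^{A_{22}t}$.

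Substituting $(U,V)=e^{-cz/2}(\phi,\psi)$ and $\mu=c^2/4-1$ gives:
$$\phi''=(\mu+k^2q)\phi,\qquad\psi''=(\mu+m^2p+q)\psi,\qquad p=1-q=\frac\phi{\phi+\psi}.\tag{23}$$

If $|c|<2$, the coefficient of $\phi$ tends to $\mu<0$ at $-\infty$. Then $\phi$ changes sign, so there is no wave.

If $c\le-2$, then $\phi$ and $\psi$ are convex and vanish at $+\infty$, so both decrease. For a positive decreasing solution of $v''=Qv$, the ratio $y=-v'/v>0$ satisfies $dy/d(-z)=Q-y^2$. It therefore tends to $\sqrt{Q(-\infty)}$ as $z\to-\infty$. The limits for $\phi$ and $\psi$ are $\sqrt\mu$ and $\sqrt{\mu+m^2}$. This forces $\psi/\phi\to\infty$, contradicting $p\to1$.

Let $c\ge2$. Put $m_-=\sqrt{\mu+\min(1,m^2)}$ and $m_+=\sqrt{\mu+\max(1,m^2)}$. Consider the Lipschitz functions $\theta$ with:
$$\theta(0)=0,\qquad m_-\le\theta'\le m_++\sqrt{\mu+k^2}.$$
They form a convex set that is compact for locally uniform convergence.

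Given $\theta$, insert $p=1/(1+e^\theta)$ and $q=1-p$ into the two differential equations in (23). These linear equations have unique solutions with $\phi(0)=\psi(0)=1$, with $\phi$ bounded at $+\infty$ and $\psi$ bounded at $-\infty$. Both are positive and monotone, and their Riccati equations give:
$$0<-\phi'/\phi\le\sqrt{\mu+k^2},\qquad m_-\le\psi'/\psi\le m_+.\tag{24}$$
Thus $\theta\mapsto\log(\psi/\phi)$ maps the set into itself. It is continuous by (24) and the uniqueness just noted. The Schauder–Tychonoff theorem gives a fixed point, which solves (23).

At the fixed point, $p$ decreases from $1$ to $0$ and approaches both limits exponentially. Hence the increasing solution $\psi$ is asymptotic to a positive multiple of $e^{cz/2}$ at $+\infty$. Dividing $(\phi,\psi)$ by that multiple produces a wave.

**Theorem 3.** *Assume (4). A wave of velocity $c$ exists if and only if $c\ge2\sqrt{D\sigma}$.*

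For $c=2$, the coefficient $k^2q$ decays exponentially at $-\infty$. Since $\phi$ is convex and decreasing, $\phi=-\beta z+O(1)$ there for some $\beta>0$. Also $\psi''-\psi=-A_{21}q\phi$ is bounded for $z\ge0$. Translating the wave replaces $(\phi,\psi)$ by $e^h(\phi,\psi)(\cdot-h)$, so we may arrange that:
$$\phi=\max(-z,0)+O(1),\qquad\psi=e^z+O(1).\tag{25}$$
We fix this wave and write $P=\phi/(\phi+\psi)$.

### 6.2 Limits at the Front

Return to the successful invasion of Section 5. Let $t_j\to\infty$, and let $\omega_j\to\omega$ be unit vectors. In the coordinates $t=t_j+t'$ and $x=r(t_j)\omega_j+2t'\omega+x'$, the function $\ell$ converges locally uniformly to $-z$, where $z=x'\cdot\omega$.

For $i\ge3$, the inequality $\mathcal HU_i\le\rho U_i$ gives $U_i\le Ce^{-\delta t}\Gamma$. These strategies therefore vanish in the limit. By (17), (18) and parabolic estimates, a subsequence of $(U/E,V/E)$ converges to a solution on $\mathbb R^N\times\mathbb R$ of:
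$$\mathcal Hf=-k^2R(f,g),\qquad\mathcal Hg=-g+A_{21}R(f,g).\tag{26}$$
The pair $(\phi,\psi)$ is a stationary solution of (26), as are its translates and positive multiples. The same bounds give $f\le\eta$ for $z\ge0$, and:
$$e^z-e^{-2}\le g\le e^z+Ce^{\delta z/2}.\tag{27}$$

We next show that the slope of $f$ at $-\infty$ depends only on $\omega$. For large $T$, let $H_T$ solve $\mathcal LH_T=0$ in $\{\ell>0,\ t>T\}$, with zero lateral values and initial value $U\min(1,\ell)$. On the parabolic boundary, $|U-H_T|\le C$.

Put $\epsilon_T=2/(\nu\log T-1)$ and $J=E(2+\epsilon_T\ell)-E^\gamma$. In this region $J\ge1$, and (9) and (10) give $\mathcal LJ\ge(1-\gamma)^2E^\gamma$. By (18) and the maximum principle:
$$|U-H_T|\le CE(2+\epsilon_T\ell),\tag{28}$$
with $C$ independent of $T$.

Write $v=H_T/\Gamma$ in the variables $y=x/r(t)$ and $\vartheta=-\int_t^\infty r^{-2}\sim-1/(4t)$. Then:
$$\partial_\vartheta v=\Delta_yv+2\nu(\log t-1)\,y\cdot\nabla_yv\ \text{ in }|y|<1,\qquad v=0\ \text{ on }|y|=1.$$
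The time interval is now bounded, and the drift lies in every $L^a$ with $a<\infty$.

We use the following standard result [8, Theorem IV.9.1 and Lemma II.3.3]. For the heat equation in a smooth bounded cylinder, with a drift in $L^a$, $a>N+2$, and smooth compatible Dirichlet data, the solution lies in $W^{2,1}_a$. Its spatial gradient is Hölder continuous on the closed cylinder.

Starting slightly after time $T$, we conclude that $\nabla_yv$ extends continuously to $\vartheta=0$. Thus, as $t\to\infty$ and $y\to\omega$:
$$\frac{H_T}{E\ell}=\frac{4t^2}{r^2}\,\frac v{1-|y|^2}\longrightarrow\beta_T(\omega):=-\tfrac12\,\omega\cdot\nabla_yv(\omega,0).$$
By (28), every limit in direction $\omega$ satisfies $|f+\beta_T(\omega)z|\le C(2+\epsilon_T|z|)$ for $z<0$.

Letting $z\to-\infty$ gives $|\beta_T-\beta_{T'}|\le C(\epsilon_T+\epsilon_{T'})$. So $\beta_T$ converges uniformly to a continuous function $\beta$, and:
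$$f=\beta(\omega)\max(-z,0)+O(1).\tag{29}$$
By (22), $\beta>0$. The strong maximum principle then gives $f,g>0$.

### 6.3 Convergence to the Wave

Replace $(f,g)$ by $\beta^{-1}(f,g)$ evaluated at $z+\log\beta$. Then (29) holds with $\beta=1$, and (27) holds with different constants. We show that (6) forces $(f,g)=(\phi,\psi)$.

Consider two positive solutions of (26) on $\mathbb R^N\times\mathbb R$, and put $p_i=1-q_i=f_i/(f_i+g_i)$. Since $1/R=1/f+1/g$:
$$R(f_1,g_1)-R(f_2,g_2)=q_1q_2(f_1-f_2)+p_1p_2(g_1-g_2).$$
All solutions compared below have $q_i\to1$ uniformly as $z\to\infty$. For these, the identity gives two comparison rules.

**(a)** *If $g_1\le g_2$ and $f_1-f_2$ is bounded, then $f_1\ge f_2$.*

Indeed, $d=f_2-f_1$ satisfies $\mathcal Hd+k^2q_1q_2d\le0$, and $q_1q_2\ge1/2$ on a half space. Let $\Theta_T$ be the time Brownian motion spends in that half space during $[0,T]$. The Feynman–Kac formula gives $d\le\sup|d|\;\mathbb E\,e^{-k^2\Theta_T/2}$ for every $T$. Since $\Theta_T\to\infty$ almost surely, $d\le0$.

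**(b)** *If $f_1\le f_2$ and $|g_1-g_2|\le C\cosh(\delta z/2)$, then $g_1\le g_2$ when $A_{21}\ge0$, and $g_1\ge g_2$ when $A_{21}\le0$.*

Indeed, the difference $d$ that should be nonpositive satisfies $\mathcal Hd+(1-A_{21}p_1p_2)d\le0$. The coefficient is at least $\delta$. Comparison from a time $T$ earlier gives $d\le Ce^{-(\delta-\delta^2/4)T}\cosh(\delta z/2)$, and we let $T\to\infty$.

To begin, we bound $g/\psi$ above and below. For large positive $z$, this follows from (25) and (27). The function $g$ solves $\mathcal Hg+Qg=0$, where $Q=m^2p+q$ lies between $1$ and $m^2$. On any slab $|z|\le L$, (27) bounds $g$ above. Running this equation for one unit of time bounds it below.

For $z\le-L$ with $L$ large, (27) and (29) give $|Q-m^2|\le Ce^{\delta z/2}$. There $e^{mz}(2-e^{\delta z/4})$ is a supersolution and $e^{mz}(2+e^{\delta z/4})$ is a subsolution. Since $g$ is bounded in this half space and $\inf Q>0$, comparison from the distant past gives $c_0e^{mz}\le g\le Ce^{mz}$. The same holds for $\psi$.

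As $\psi'/\psi\ge\min(1,m)$, it follows that for some $h>0$:
$$\psi(z-h)\le g\le\psi(z+h).\tag{30}$$
Rule (a) gives $\phi(z+h)\le f\le\phi(z-h)$. Put $h'=kh/(1+k)$, so that $k(h-h')=h'$. Because $-\phi'/\phi\le k$:
$$e^{-h'}\phi(z+h')\le f\le e^{h'}\phi(z-h').$$
Both $e^{-h'}\psi(z+h')$ and $e^{h'}\psi(z-h')$ equal $e^z+O(1)$. By rule (b), $g$ lies between them.

Using $\psi'/\psi\ge\min(1,m)$ again, both of these functions lie between $\psi(z-h'')$ and $\psi(z+h'')$, where:
$$h''=\max\Big(1,\frac1m-1\Big)h'=\max\Big(1,\frac1m-1\Big)\frac k{1+k}\,h.$$
So (30) holds with $h''$ in place of $h$. The factor multiplying $h$ is less than one exactly when $1/m<2+1/k$, which is (6). Iterating gives $g=\psi$ and $f=\phi$.

Undoing the translation, every limit of $u_1$ in direction $\omega$ equals $P(z-\log\beta(\omega))$. Theorem 2 controls the points far from the front, so the convergence is uniform.

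**Theorem 4.** *Under the hypotheses of Theorem 2 and the additional inequality (6), there is a continuous function $x_\infty$ on the unit sphere such that:*
$$\lim_{t\to\infty}\ \sup_{x\ne0}\left|u_1(x,t)-P\Big(\sqrt{\sigma/D}\,\big(|x|-X(t)-x_\infty(x/|x|)\big)\Big)\right|=0.$$

In particular, (6) holds if $A_{21}\le A_{12}$. It also holds if $A_{11}-A_{21}\ge\sigma/4$, however low $A_{12}$ is.

## 7 Example: The Stag Hunt

Consider Aumann's stag hunt, with stag as Strategy 1:
$$\mathbf A=\begin{bmatrix}9&0\\8&7\end{bmatrix}.$$
Here $p^*=7/8$, so hare is risk dominant. By (2), stag retreats at speed $\tfrac32\sqrt D$ in the infinite population equation.

In the finite population equation, a large enough patch of stag takes over and advances at speed $2\sqrt{2D}$. Inequality (6) holds, so the front converges to a wave. If the entry $0$ is replaced by any negative number, these conclusions and the function $X(t)$ remain the same.

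In a $2\times2$ coordination game with $A_{11}=A_{22}$, the motion is diffusive. Take $N=1$ and initial density $1$, with Strategy 1 on $x<0$ and Strategy 2 on $x>0$. Solving (13) shows that $u_1=p^*$ at exactly one point:
$$x=2\sqrt{Dt}\ \operatorname{erf}^{-1}(1-2p^*).$$
Risk dominance decides the direction in this case, but the interface has asymptotic speed zero.

## 8 Conclusion

In coordination games, the finite population spatial replicator ranks equilibria by their payoffs alone. A successful local invasion of a uniform pure resident by the payoff dominant strategy follows the law (5). When two strategies are ranked differently by risk and by payoff, the advection term therefore reverses the wave of (1), at every population size.

We proved convergence of the profile only under (6), and we do not know whether this condition can be removed. Theorems 1–3 do not use it. Another direction is to restore the crowding term of [7], which breaks the homogeneity used here, and determine when risk dominance returns.

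## Appendix A: Relation to Other Work on Invasion Fronts

Earlier work on waves in (3) treats cyclic games [6, 9] and a two-strategy zero-sum game [10]. In [10], Griffin reverses Fisher waves by choosing an exponential solution of the heat equation for $M$. Here the initial density may be constant, and the game creates the gradient. Efficient equilibria can also be selected when players choose their locations [11], whereas movement in (7) ignores payoffs.

That density gradients move bistable fronts goes back at least to Barton [12]. Girardin and Débarre [13] show that demography can reverse a gene drive wave under logistic growth, and determine the sign of its speed in parts of parameter space. See also [14]. At zero intrinsic growth rate, the system in [13] is a $2\times2$ instance of (7).

The closest antecedent of our speed is in the work of Swartz, Lee, Kardar and Korolev [15]. They couple a frequency equation to the height of a growing colony, which plays the role of $\log M$. Their formal and numerical analysis includes a regime where the invasion speed scales as the square root of a difference in expansion rates. Eraso and Kardar [16] discuss logarithmic corrections in that setting. For a scalar equation with asymptotically linear reaction, Ichida [17] obtains unbounded waves whose minimal speed is determined at infinity, as in Theorem 3. To our knowledge, the selection criterion, front position and convergence theorem for (3) are new.

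For the Fisher–KPP equation, the logarithmic delay is due to Bramson [18] and, in higher dimensions, Gärtner [19]. Convergence with a direction-dependent shift is due to Roquejoffre, Rossi and Roussier-Michon [20]. Comparison with a linear problem absorbed at a moving boundary comes from [19, 21]. There the linear region lies ahead of the front, while here it lies behind.

The function $\Phi_t$ and its pointwise use are modeled on Biggins's treatment of branching random walks [22]. The change of variables in Section 6.2 is a variant of the Appell transform.
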